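# Uniform exponential convergence of sample average approximations with heavy-tailed Hölder moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform error of the sample average approximation (SAA) over a compact subset of $\mathbb R^n$, for independent samples and Hölder continuous integrands. We assume that the centred values of the integrand have tails of order $\exp(-t^\theta)$, $1\le\theta\le2$, uniformly in the decision variable, and we impose no moment condition on the Hölder modulus $\kappa$. We bound the error by an explicit function of the sampled moduli. On the cube this bound is attained for every distribution of $\kappa$ on $[1,\infty)$, up to a factor depending only on the dimension and the Hölder exponent. Consequently, the exponential moment of $\kappa$ in the theorem of Shapiro and Xu can be replaced by $\mathbb E\exp\{c(\log^+\kappa)^{1/\theta}\}<\infty$, and no weaker condition on the distribution of $\kappa$ suffices. For sub-Gaussian values and small tolerances, we also find the optimal order of the sample size when $\kappa$ has one moment of arbitrary positive order.

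**Keywords:** stochastic programming; equilibrium constraints; sample average approximation; exponential convergence; heavy tails; order statistics

## 1. Introduction

Our subject is the stochastic program

$$\min_{x\in\mathcal X}\ \{f(x):=\mathbb E[h(x,\xi)]\},\tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and has diameter $D>0$ in some norm. The motivating case is a stochastic mathematical program with equilibrium constraints (SMPEC), in which $h(x,\xi)$ is the cost at the solution of a variational inequality. Given an i.i.d. sample $\xi^1,\dots,\xi^N$, the SAA method minimizes $\hat f_N(x):=N^{-1}\sum_jh(x,\xi^j)$. Its accuracy is controlled by

$$\Delta_N:=\sup_{x\in\mathcal X}|\hat f_N(x)-f(x)|.$$

Shapiro and Xu [11, Theorem 5.1] proved that, for every $\varepsilon>0$,

$$\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le C(\varepsilon)e^{-N\beta(\varepsilon)},\qquad\beta(\varepsilon)>0.\tag{1.2}$$

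They assume that (C1) each $h(x,\xi)$ has an exponential moment, (C2) $h(\cdot,\xi)$ is Hölder continuous with exponent $\gamma$ and modulus $\kappa(\xi)$, and (C3) $\kappa$ has an exponential moment. For Lipschitz integrands whose values are sub-Gaussian with parameter $\sigma$, they deduce that a sample size of order

$$\frac{\sigma^2}{\varepsilon^2}\Big[n\log\frac{D\,\mathbb E\kappa}{\varepsilon}+\log\frac1\alpha\Big]\tag{1.3}$$

gives accuracy $\varepsilon$ with probability $1-\alpha$. Their tail bound has a further term, determined by (C3). For SMPECs, condition (C3) is restrictive: the natural modulus involves the reciprocal of a monotonicity constant, and can have infinite mean in very simple models.

Xu [13] and Sun and Xu [12] extended (1.2) to dependent samples and to certain discontinuous functions, retaining an exponential moment of the modulus. Oliveira and Thompson [9] allow a modulus with only finitely many moments. Their bounds are proportional to its root mean square, and the resulting failure probabilities decay polynomially.

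Another device, used by Mei, Bai and Montanari [5], is to apply Markov's inequality to the modulus and refine the net as $\alpha$ decreases. For sub-Gaussian values and $\mathbb E\kappa<\infty$ this already yields (1.2), but the sample size then contains the product $n\log(1/\alpha)$. General empirical process bounds [1,10] require control of an envelope or of a bracketing entropy. For recent work on SAA rates without continuity, and on the sample complexity of global minimization, see [8] and [2].

We determine how the worst-case error depends on the distribution of $\kappa$. Assume (C2) and the uniform tail condition $(E_\theta)$ of Section 2, where $\theta=1$ is the sub-exponential case and $\theta=2$ the sub-Gaussian case. Theorem 4.1 bounds $\Delta_N$ by a weighted sum of the ordered values $\log\kappa(\xi^j)$, with no assumption on their distribution. Theorem 5.2 gives a matching lower bound on the cube. To our knowledge this two-sided estimate is new. It has three consequences.

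* Estimate (1.2) holds whenever $\mathbb E\exp\{c(\log^+\kappa)^{1/\theta}\}<\infty$ for some $c>0$. This contains the theorem of Shapiro and Xu. Every distribution on $[1,\infty)$ violating the condition admits a counterexample.
* Let $\theta=2$ and $\mathbb E\kappa^p\le L^p$ for some $p>0$. For $\varepsilon\le\sigma/\sqrt{1+\log\log(1/\alpha)}$ and $\alpha\le1/4$, estimate (1.3) can be replaced by
$$\frac{\sigma^2}{\varepsilon^2}\Big[\frac n\gamma\log\Big(e+\frac{LD^\gamma}\sigma\Big)+\frac n{\gamma p}+\log\frac1\alpha\Big].\tag{1.4}$$
On the cube, no method can do with a smaller order when $LD^\gamma\ge\sigma$ and $\varepsilon\le\sigma/200$.
* For $\theta=2$, we obtain the exact condition on the distribution of $\kappa$ that guarantees the rate $N^{-1/2}$. A finite moment of $\log^+\kappa$ of order greater than one is enough.

The proofs use classical symmetrization and chaining [4], Montgomery-Smith's splitting of Rademacher sums [7], and order statistics in the manner of Mendelson [6]. The additional ideas are a partition of the sample according to its moduli, and a comparison with a second sample that removes the unobserved moduli from the bound.

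Section 2 gives the assumptions and an example, and Section 3 contains two lemmas on order statistics. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Preliminary discussion and an example

### 2.1 Assumptions

We suppose that $h(x,\cdot)$ is integrable for each $x$, and write $Y(x,\xi):=h(x,\xi)-f(x)$. Fix $\gamma\in(0,1]$, $\theta\in[1,2]$ and $\sigma>0$. Our assumptions are the following.

**(C2)** There is a finite measurable $\kappa\ge0$ such that $|h(x,\xi)-h(x',\xi)|\le\kappa(\xi)\|x-x'\|^\gamma$ for all $x,x'\in\mathcal X$ and all $\xi$.

**$(E_\theta)$** $\mathbb E\exp\{|Y(x,\xi)/\sigma|^\theta\}\le2$ for every $x\in\mathcal X$.

A Hölder exponent larger than one reduces to $\gamma=1$ on a bounded set. Conditions (C1)–(C3) imply $(E_1)$ for some $\sigma$, because

$$|Y(x,\xi)|\le|Y(x_0,\xi)|+(\kappa(\xi)+\mathbb E\kappa)D^\gamma.$$

The sub-Gaussian condition (C4) of [11] implies $(E_2)$ with $2\sigma$ in place of $\sigma$.

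Under our assumptions $f$ need not be Hölder continuous, but it is continuous. Indeed, if $x_k\to x$, then $h(x_k,\xi)-h(x,\xi)$ tends to zero pointwise and has bounded variance, so it tends to zero in $L^1$. Suprema over $\mathcal X$ can therefore be taken over a countable dense subset.

**Example 2.1.** Let $h(x,\xi)=F(x,\bar y(x,\xi),\xi)$, where $\bar y$ solves $0\in H(x,y,\xi)+\mathcal N_{\mathcal C}(y)$. Suppose that $H$ is continuous and strongly monotone in $y$ with constant $m(\xi)>0$. Suppose also that $H$ is Lipschitz in $x$, and $F$ in each of $x$ and $y$, with constant $\ell(\xi)$. Adding the variational inequalities at $x$ and $x'$ gives

$$\|\bar y(x,\xi)-\bar y(x',\xi)\|\le(\ell/m)\|x-x'\|.$$

Thus (C2) holds with $\gamma=1$ and $\kappa=\ell+\ell^2/m$. If $\ell$ and $1/m$ have moments of some positive order, so does $\kappa$.

For instance, let $\mathcal X=\mathcal C=[0,1]$, $F=y$ and $H=\xi_1y-x+\xi_2$, with $\xi$ uniform on $(0,1)^2$. Then $h=\min\{1,(x-\xi_2)_+/\xi_1\}$. Every $\gamma$-Hölder modulus is at least $\xi_1^{-\gamma}$ when $\xi_1,\xi_2\le1/2$, so (C3) fails for every $\gamma$. Nevertheless $(E_2)$ holds, and $\kappa=1/\xi_1$ satisfies $\mathbb E\kappa^{1/2}=2$.

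### 2.2 The statistic $R_N$

Put $\mu:=n/\gamma\ge1$ and

$$Z(\xi):=\mu\log\big(e+\kappa(\xi)D^\gamma/\sigma\big).$$

Let $Z_{(1)}\ge\dots\ge Z_{(N)}$ be the ordered values of $Z_j:=Z(\xi^j)$. For $1\le j\le N$ define

$$\lambda_j:=\Big(\log\frac{eN}j\Big)^{1/\theta},\qquad w_j:=j^{1-1/\theta}-(j-1)^{1-1/\theta},$$

with the convention $0^0=0$. Set

$$F_j(z):=w_jz^{1/\theta}+\lambda_j\min\{1,\sqrt{z/j}\},\qquad R_N:=\sum_{j=1}^NF_j(Z_{(j)}).\tag{2.1}$$

The function $F_j(z)$ is nonincreasing in $j$, and nondecreasing and concave in $z$. For $\theta=1$, the first terms in (2.1) add up to $Z_{(1)}$. For $\theta=2$, their sum is comparable to $\sum_j\sqrt{Z_{(j)}/j}$. We also write

$$\tau_N(u):=\sqrt{Nu}+N^{1-1/\theta}u^{1/\theta}.$$

In the proofs, $C$ and $c$ denote positive absolute constants unless stated otherwise. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when this holds in both directions. The $\epsilon_j$ are independent symmetric signs.

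## 3. Properties of order statistics

For $j\le k\le N$ we have $\lambda_j\le\lambda_k\log(ek/j)$. Hence

$$\sum_{j\le k}j^{-a}\lambda_j^b\lesssim k^{1-a}\lambda_k^b\qquad(0\le a\le\tfrac12,\ 0\le b\le2).\tag{3.1}$$

Also $k\lambda_k\lesssim\sqrt{Nk}$. It follows from (3.1) that

$$\Psi(k,z):=\sum_{j\le k}F_j(z)\asymp k^{1-1/\theta}z^{1/\theta}+\lambda_k\min\{k,\sqrt{kz}\}.\tag{3.2}$$

The function $\Psi$ is nondecreasing in both arguments, and doubling either one at most doubles its value. Moreover, $\Psi(N,u)\lesssim\tau_N(u)$.

Call $v\in\mathbb R^N$ *$z$-regular* if, for every nonempty $I\subset\{1,\dots,N\}$,

$$\sum_{j\in I}|v_j|^\theta\le3|I|\log(eN/|I|)+z.$$

By Hölder's inequality, such a vector satisfies

$$\sum_{j\in I}|v_j|\le3k\lambda_k+k^{1-1/\theta}z^{1/\theta},\qquad k=|I|.\tag{3.3}$$

**Lemma 3.1.** *Let $z\ge1$.*

(a) *If $v_1,\dots,v_N$ are independent and $\mathbb E\exp|v_j|^\theta\le2$, then $v$ is $z$-regular with probability at least $1-e^{-z}$.*

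(b) *If $z$ is an integer, $v$ is a fixed $z$-regular vector and $I\ne\emptyset$, then $|\sum_{j\in I}\epsilon_jv_j|\lesssim\Psi(|I|,z)$ with probability at least $1-2e^{-z}$.*

*Proof.* (a) By Markov's inequality, a given set of size $k$ violates the condition with probability at most $2^k(eN/k)^{-3k}e^{-z}$. There are at most $(eN/k)^k$ such sets, and $\sum_{k\ge1}(2/e^2)^k<1$.

(b) Let $m=|I|$. By (3.3), the $\min\{m,z\}$ coordinates of largest absolute value in $I$ contribute at most $C\Psi(m,z)$. If $m>z$, regularity bounds the $i$th largest coordinate by $4\lambda_i$ for $i>z$. By (3.1), the remaining coordinates have Euclidean norm at most $C\sqrt m\lambda_m$. Hoeffding's inequality bounds their signed sum by $C\sqrt{mz}\lambda_m$ with the required probability. ∎

The next lemma divides a sample into groups, each of which can be treated with a single net.

**Lemma 3.2.** *Let $\zeta_1\ge\dots\ge\zeta_m$ be positive integers, $1\le m\le N$. There are a partition of $\{1,\dots,m\}$ into nonempty sets $I_l$ and distinct integers $z_l\ge\zeta_{\lceil m/2\rceil}$ such that $\zeta_j\le z_l$ for $j\in I_l$, and*

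$$\sum_l\Psi(|I_l|,z_l)\lesssim\sum_{j\le m}F_j(\zeta_j).$$

*Proof.* Start with $m_0=m$. As long as $m_l\ge1$, put

$$k_l=\lceil m_l/2\rceil,\quad z_l=2\zeta_{k_l},\quad m_{l+1}=\#\{j:\zeta_j>z_l\},\quad I_l=\{m_{l+1}+1,\dots,m_l\}.$$

Then $m_{l+1}<k_l$. If the construction continues, $k_{l+1}\le k_l/2$ and $\zeta_{k_{l+1}}>2\zeta_{k_l}$. Since $|I_l|\le2k_l$, we have $\Psi(|I_l|,z_l)\le4\Psi(k_l,\zeta_{k_l})$.

We sum the two terms in (3.2) separately. The intervals $\big((\zeta_{k_l}/2)^{1/\theta},\zeta_{k_l}^{1/\theta}\big]$ are disjoint, so

$$\sum_jw_j\zeta_j^{1/\theta}=\int_0^\infty\#\{j:\zeta_j^{1/\theta}\ge y\}^{1-1/\theta}\,dy\ge(1-2^{-1/2})\sum_lk_l^{1-1/\theta}\zeta_{k_l}^{1/\theta}.$$

The intervals $(k_l/2,k_l]$ are also disjoint, and monotonicity gives

$$\lambda_{k_l}\min\{k_l,\sqrt{k_l\zeta_{k_l}}\}\le2\sum_{k_l/2<j\le k_l}F_j(\zeta_j).$$

Summing over $l$ completes the proof. ∎

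## 4. Exponential convergence

The following estimate involves $\kappa$ only through its values at the sample points.

**Theorem 4.1.** *Suppose that* (C2) *and $(E_\theta)$ hold. There is an absolute constant $C$ such that, for all $N\ge1$ and $u\ge1$,*

$$\operatorname{Prob}\Big\{\Delta_N>C\sigma\,\frac{R_N+\tau_N(u)}N\Big\}\le e^{-u}.\tag{4.1}$$

*Proof.* Rescale $h$ and the norm so that $\sigma=D=1$. It suffices to obtain a failure probability $Ce^{-u}$, since $u$ can then be increased by a constant. Write $\tau=\tau_N(u)$ and $q=\lceil8u\rceil$.

For integers $z\ge\max\{u,\mu\}$ and $i\ge0$, choose a net $\mathcal X_{z,i}\subset\mathcal X$ of radius $r$, where $r^\gamma=e^{-z/\mu-i}$, with

$$|\mathcal X_{z,i}|\le(3/r)^n=3^ne^{z+\mu i}\le e^{(3+i)z}.$$

Let $\pi_{z,i}x$ be a nearest net point to $x$. Then

$$Z(\xi)\le z\quad\Longrightarrow\quad|h(x,\xi)-h(\pi_{z,i}x,\xi)|\le e^{-i}\ \text{ for all }x.\tag{4.2}$$

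Take an independent copy $\xi'^1,\dots,\xi'^N$ of the sample, and use primes for the associated quantities. Put $Y_j(x)=Y(x,\xi^j)$ and

$$W_j(x):=Y_j(x)-Y_j'(x)=h(x,\xi^j)-h(x,\xi'^j),\qquad\tilde Z_j:=\max\{Z_j,Z_j'\}.$$

Let $J$ consist of the indices of the $\min\{q,N\}$ largest $\tilde Z_j$, with ties broken by index. If $q\ge N$, Steps 1 and 2 below are vacuous.

*Step 1: indices outside $J$.* Put $\zeta_j=\lceil\max\{\tilde Z_{(q+j)},u\}\rceil$ for $j\le N-q$. We claim that, except with probability $Ce^{-u}$,

$$\sup_x\Big|\sum_{j\notin J}W_j(x)\Big|\lesssim\sum_{j\le N-q}F_j(\zeta_j).\tag{4.3}$$

Exchanging $\xi^j$ and $\xi'^j$ changes the sign of $W_j$ and preserves $\tilde Z_j$. We may therefore replace $W_j$ by $\epsilon_jW_j$.

By convexity, $\mathbb E\exp|W_j(x)/2|^\theta\le2$. Lemma 3.1(a) shows that, except with probability $\sum_{z\ge u}e^{3z}e^{-4z}\lesssim e^{-u}$, the vectors $(W_j(y)/2)_j$ are $4z$-regular for all admissible $z$ and all $y\in\mathcal X_{z,0}$. Condition on two samples with this property.

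Apply Lemma 3.2 to $(\zeta_j)$. Let $(I,z)$ be one of the resulting groups, viewed as a set of sample indices. By Lemma 3.1(b),

$$\max_{y\in\mathcal X_{z,0}}\Big|\sum_{j\in I}\epsilon_jW_j(y)\Big|\lesssim\Psi(|I|,z),$$

except with probability $2e^{-z}$.

For $j\in I$, (4.2) gives $|W_j(\pi_{z,i+1}x)-W_j(\pi_{z,i}x)|\le3e^{-i}$. There are at most $e^{(7+2i)z}$ pairs $(\pi_{z,i}x,\pi_{z,i+1}x)$. By Hoeffding's inequality, except with probability $2e^{-(1+i)z}$, the signed sum over $I$ of these increments is bounded in absolute value, for all $x$, by

$$3e^{-i}\min\big\{|I|,\sqrt{2|I|(8+3i)z}\big\}.$$

Summing over $i\ge0$ and using continuity of $W_j$, we obtain $\sup_x|\sum_I\epsilon_jW_j(x)|\lesssim\Psi(|I|,z)$, except with probability $Ce^{-z}$. The numbers $z_l$ are distinct integers not smaller than $u$. A union bound and Lemma 3.2 now give (4.3).

*Step 2: removal of the unobserved moduli.* Conditionally on the unordered pairs $\{\xi^j,\xi'^j\}$, the events $\{Z_j=\tilde Z_j\}$ are independent and have probability at least $1/2$. Among the $i$ pairs with largest $\tilde Z_j$, fewer than $i/4$ of these events occur with probability at most $e^{-i/8}$. Summing over $i>q$ shows that, except with probability $8e^{-u}$,

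$$\tilde Z_{(q+j)}\le Z_{(\lceil j/4\rceil)}\qquad\text{for all }1\le j\le N-q.$$

In that case $\sum_jF_j(\tilde Z_{(q+j)})\le4R_N$. Also $F_j(\zeta_j)\le2F_j(\tilde Z_{(q+j)})+2F_j(u)$. Together with (4.3), this gives

$$\sup_x\Big|\sum_{j\notin J}W_j(x)\Big|\lesssim R_N+\tau,\tag{4.4}$$

except with probability $Ce^{-u}$.

*Step 3: small sets of indices.* We show that, except with probability $Ce^{-u}$,

$$\sup_x\ \max_{|A|\le q}\ \sum_{j\in A}|Y_j(x)|\lesssim R_N+\tau.\tag{4.5}$$

Apply Lemma 3.2 to the numbers $\lceil\max\{Z_{(j)},u\}\rceil$, $j\le N$. The resulting groups satisfy $z_l\ge Z_{(\lceil N/2\rceil)}$ and $\sum_l\Psi(|I_l|,z_l)\lesssim R_N+\tau$.

Let $P(z)=\operatorname{Prob}\{Z\le z\}$ and $\eta=e^{-2u/N}/4$. Let $z^*$ be the largest integer with $P(z^*)<\eta$. If some $z_l\le z^*$, then at least $N/2$ of the $Z_j$ are at most $z^*$. This has probability at most $2^N\eta^{N/2}=e^{-u}$. We may thus assume that $P(z_l)\ge\eta$ for all $l$.

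For any fixed $z$ with $P(z)\ge\eta$, Jensen's inequality gives

$$\mathbb E\big[|Y(x,\xi)|\ \big|\ Z\le z\big]\le(\log(2/\eta))^{1/\theta}.$$

Averaging (4.2) over $\{Z\le z\}$ therefore yields $|f(x)-f(\pi_{z,0}x)|\lesssim1+(u/N)^{1/\theta}$. Consequently,

$$|Y_j(x)|\le|Y_j(\pi_{z_l,0}x)|+C\big(1+(u/N)^{1/\theta}\big),\qquad j\in I_l.$$

As in Step 1, except with probability $Ce^{-u}$, the vectors $(Y_j(y))_j$ are $4z$-regular for all admissible $z$ and all $y\in\mathcal X_{z,0}$. Since $|A\cap I_l|\le q\le9z_l$, (3.2) and (3.3) give

$$\sum_{j\in A\cap I_l}|Y_j(\pi_{z_l,0}x)|\lesssim\Psi(|I_l|,z_l).$$

Finally, $\min\{q,N\}(1+(u/N)^{1/\theta})\lesssim\tau$. This proves (4.5).

*Step 4: conclusion.* Let $\mathcal B$ be the event that (4.5) holds and $N\Delta_N>C_0(R_N+\tau)$. It depends only on the first sample. On $\mathcal B$, let $\hat x$ be the first point of a fixed dense sequence with $|\sum_jY_j(\hat x)|>C_0(R_N+\tau)$.

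Condition on the first sample. By Chebyshev's inequality and Lemma 3.1(a), with probability at least $1/2$ we have $|\sum_jY_j'(\hat x)|\lesssim\sqrt N$ and the vector $(Y_j'(\hat x))_j$ is $2$-regular. By (3.3), regularity implies $\sum_{j\in J}|Y_j'(\hat x)|\lesssim\tau$. Using (4.5), we then have

$$\Big|\sum_{j\notin J}W_j(\hat x)\Big|\ge(C_0-C)(R_N+\tau).$$

For a large absolute constant $C_0$, this contradicts (4.4). Hence $\operatorname{Prob}(\mathcal B)\lesssim e^{-u}$, and the theorem follows from (4.5). ∎

We can now weaken (C3) to the following condition.

**$(K_\theta)$** $\mathbb E\exp\{c(\log^+\kappa)^{1/\theta}\}<\infty$ for some $c>0$.

Condition $(K_1)$ says that $\kappa$ has a moment of some positive order. For $\theta>1$, all positive moments of $\kappa$ may be infinite.

**Theorem 4.2.** *Suppose that* (C2), *$(E_\theta)$ and $(K_\theta)$ hold. Then* (1.2) *holds for every $\varepsilon>0$, with constants independent of $N$.*

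*Proof.* By $(K_\theta)$, $Z^{1/\theta}$ has an exponential moment. Given $\delta\in(0,1)$, choose $K$ with $\mathbb E[Z^{1/\theta}\mathbf 1_{Z>K}]\le\delta^2/2$. By Cramér's upper bound, except with exponentially small probability,

$$\sum_jZ_j^{1/\theta}\mathbf 1_{Z_j>K}\le\delta^2N.$$

On this event, $M:=\#\{j:Z_j>K\}\le\delta^2N$. Since $w_j\le1$ and $\sum_{j\le M}\lambda_j\lesssim\sqrt{NM}$,

$$R_N\le\Psi(N,K)+\delta^2N+C\sqrt{NM}\lesssim\delta N$$

for all large $N$. Apply (4.1) with $u=\delta^2N$, so that $\tau_N(u)\le2\delta N$, and take $\delta$ small in terms of $\varepsilon/\sigma$. ∎

### 4.1 Estimates of the sample size

Suppose now that $\mathbb E\kappa^p\le L^p$ for some $p>0$. Put

$$\nu:=\frac n{\gamma p},\qquad B:=\frac n\gamma\log\Big(e+\frac{LD^\gamma}\sigma\Big)+\nu.$$

**Corollary 4.3.** *Suppose that* (C2) *and $(E_\theta)$ hold and $\mathbb E\kappa^p\le L^p$. For $u\ge1$, with probability at least $1-e^{-u}$,*

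$$\frac{\Delta_N}\sigma\lesssim\sqrt{\frac{B+u}N}+\frac{B+u+\nu(u+\log N)}N\qquad\text{if }\theta=1,\tag{4.6}$$

$$\frac{\Delta_N}\sigma\lesssim\sqrt{\frac{B+u}N}+\frac{\sqrt{\nu u\log(eu)}}N\qquad\text{if }\theta=2.\tag{4.7}$$

*Proof.* Again a failure probability $Ce^{-u}$ suffices. By Markov's inequality, $Z$ is stochastically dominated by $B+\nu T$, where $T$ is standard exponential. Since $R_N$ is monotone, we may bound it with $Z_j=B+\nu T_j$.

Lemma 3.1(a), applied with exponent one to $T_j/2$, shows that with probability at least $1-e^{-u}$,

$$T_{(j)}\le6\log(eN/j)+2u/j\qquad\text{for all }j.$$

Thus $Z_{(j)}\lesssim B\log(eN/j)$ for $j>u$. Let $k=\min\{\lfloor u\rfloor,N\}$. By (3.1),

$$\sum_j\lambda_j\min\{1,\sqrt{Z_{(j)}/j}\}\lesssim k\lambda_k+\sqrt{NB}\lesssim\sqrt{N(B+u)}.$$

For $\theta=1$, the rest of $R_N$ is $Z_{(1)}\lesssim B+\nu(u+\log N)$. Theorem 4.1 gives (4.6).

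For $\theta=2$, we have $w_j\le j^{-1/2}$, and the ranks $j>k$ contribute at most $C\sqrt{NB}$. Put $y=\log(N/k)$. Since $\mathbb Ee^{(T-y)_+/2}=1+k/N$, we have $\sum_j(T_j-y)_+\le4u$ with probability at least $1-e^{-u}$. The Cauchy–Schwarz inequality then gives

$$\sum_{j\le k}\sqrt{Z_{(j)}/j}\le2\sqrt{k(B+\nu y)}+\sqrt{4\nu u\log(ek)}.$$

As $ky\le N$, this proves (4.7). ∎

Take $\theta=2$, $u=\log(1/\alpha)\ge1$ and $\varepsilon\le\sigma/\sqrt{\log(eu)}$. Since $\sqrt{\nu u}\le B+u$, (4.7) has the following consequence.

> If $N$ exceeds an absolute multiple of (1.4), then with probability at least $1-\alpha$ we have $\Delta_N\le\varepsilon/4$. In that case every $\varepsilon/2$-minimizer of the SAA problem is an $\varepsilon$-minimizer of (1.1).

In comparison with (1.3), the accuracy $\varepsilon$ no longer appears inside the logarithm. A moment of order $p$ replaces (C3), at the additive cost $n/(\gamma p)$ inside the bracket.

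## 5. Sharpness of the estimates

In the constructions below, $\mathcal X=[0,1]^n$ carries the maximum norm and $\sigma=1$. Let $V,V_1,V_2,\dots$ be i.i.d. nonnegative variables with $\operatorname{Prob}\{V>t\}=e^{-t^\theta}$.

**Lemma 5.1.** *Let $M,b\ge1$ be integers and $a\ge1$. Suppose that $\rho_j\ge\max\{a,\min(V_j,b)\}$ and that $(\rho_j,V_j)_j$ is independent of the signs. Then*

$$\operatorname{Prob}\Big\{\Big|\sum_{j\le M}\epsilon_j\rho_j\Big|\ge c\big(a\min\{M,\sqrt{Mb}\}+M^{1-1/\theta}b^{1/\theta}\big)\Big\}\ge c\,2^{-b}.$$

*Proof.* If $M\le b/4$, require that all signs be positive and that all $V_j\ge(b/4M)^{1/\theta}$. This event has probability $2^{-M}e^{-b/4}\ge2^{-b}$ and implies the required inequality.

If $M>b/4$, the expression in parentheses is at most $Ca\sqrt{Mb}$. The lower bound for Rademacher tails [7] gives

$$\operatorname{Prob}\Big\{\Big|\sum_{j\le M}\epsilon_j\Big|\ge c\sqrt{Mb}\Big\}\ge c2^{-b}.$$

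Conditionally on the $\rho_j$, the contraction principle [4, Theorem 4.4] gives $\operatorname{Prob}\{a|\sum\epsilon_j|\ge t\}\le2\operatorname{Prob}\{|\sum\epsilon_j\rho_j|\ge t\}$. ∎

Taking $M=N$ and $b=\lceil u\rceil$ shows that a term of order $\tau_N(u)$ is already needed for integrands that do not depend on $x$. We turn to the term $R_N$.

The $k$th stage of the $n$-fold product of the Cantor set consists of $2^{nk}$ cubes $Q$ at mutual distances at least $3^{-k}$. Each cube is specified by $k$ binary digits in each coordinate. Put

$$\varphi_Q(x):=\big(1-2\cdot3^k\operatorname{dist}(x,Q)\big)_+.$$

The sets $\{\varphi_Q>0\}$ are disjoint. If $|c_Q|\le A$, then $g=\sum_Qc_Q\varphi_Q$ satisfies

$$|g(x)-g(x')|\le2A\min\{1,3^k\|x-x'\|\}\le2A\,3^{k\gamma}\|x-x'\|^\gamma.\tag{5.1}$$

**Theorem 5.2.** *Let $K_0=(2\mu)^4$, and prescribe any distribution on $[K_0,\infty)$. There is an integrand satisfying* (C2) *and $(E_\theta)$, whose modulus $\kappa$ has this distribution, such that for all $N\ge1$ and $t\ge0$,*

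$$\operatorname{Prob}\{N\Delta_N\ge cR_N,\ R_N\ge t\}\ge c\operatorname{Prob}\{R_N\ge t\}.\tag{5.2}$$

*Here $c>0$ is absolute. The same holds for every distribution on $[1,\infty)$, with $c$ depending only on $n/\gamma$.*

*Proof.* We first treat a distribution on $[K_0,\infty)$.

*Construction.* Write $\kappa$ as a nonincreasing function of a uniform variable $S$ on $(0,1)$, and put $T=\log(e/S)$. Define the *level* $r$ of $\kappa$ as the largest integer $r\ge0$ with

$$A_r:=3^{\gamma2^r}\le\sqrt\kappa.$$

For a cube $Q$ of stage $2^r$, let $\omega(Q)$ be the word formed by its digits in positions belonging to $(2^{r-1},2^r]$, in all coordinates. Its length is $b_r=n\lceil2^{r-1}\rceil$. At level $r$,

$$b_r\asymp Z,\qquad b_r\le\tfrac12\mu\log\kappa\le\sqrt\kappa,$$

where the last inequality uses $\kappa\ge K_0$.

For each $r$ and each word $\omega$ of length $b_r$ beginning with $0$, take a sign $\epsilon_{r,\omega}$ and a copy $V_{r,\omega}$ of $V$. All these variables are independent of one another and of $S$. Put

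$$c_{r,\omega}:=\tfrac1{10}\,\epsilon_{r,\omega}\min\{T^{1/\theta}+V_{r,\omega},\sqrt\kappa\},$$

and let a change of the first letter of $\omega$ reverse the sign of $c_{r,\omega}$. The data $\xi$ consist of all these variables, which can be coded by one real random variable. Define

$$h(x,\xi):=\sum_Qc_{r,\omega(Q)}\varphi_Q(x),$$

where $r$ is the level of $\kappa$ and $Q$ runs over the cubes of stage $2^r$.

Condition (C2) follows from (5.1). At each $x$ at most one term is nonzero, so

$$\mathbb E\exp|h(x,\xi)|^\theta\le\mathbb E\exp\{(T+V^\theta)/10\}=e^{1/10}(10/9)^2<2.$$

By symmetry $f=0$, and hence $(E_\theta)$ holds.

Let $I_r$ be the set of sample indices of level $r$. Different levels use disjoint digit positions, so their words can be chosen separately. Maximizing over the product Cantor set gives

$$N\Delta_N\ge\sum_r\max_\omega\Big|\sum_{j\in I_r}c^j_{r,\omega}\Big|.\tag{5.3}$$

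*The gain at each level.* Order the sample so that $S_{(1)}\le\dots\le S_{(N)}$. This also puts the $Z_j$ in nonincreasing order. Let

$$\mathcal E:=\{S_{(j)}\le8j/N\text{ for all }j\}.$$

Chernoff's bound gives $\operatorname{Prob}(\mathcal E)\ge1-\sum_{j\ge1}e^{-3j}>1/2$. Condition on values $S_1,\dots,S_N$ in $\mathcal E$. At rank $j$ we then have $T^{1/\theta}\ge\max\{1,\lambda_j/4\}$.

An occupied level $r$ consists of consecutive ranks $m'<j\le m$. Put $M_r=m-m'$, $a_r=\max\{1,\min(\lambda_m/4,A_r)\}$ and

$$\Gamma_r:=a_r\min\{M_r,\sqrt{M_rb_r}\}+M_r^{1-1/\theta}b_r^{1/\theta}.$$

Lemma 5.1 applies to each of the $2^{b_r-1}$ independent sums at this level. Hence their largest absolute value is at least $c\Gamma_r$ with conditional probability at least $c$.

The sum of the $\Gamma_r$ over the levels where this happens is at most $\sum_r\Gamma_r$, and has mean at least $c\sum_r\Gamma_r$. By (5.3), after decreasing $c$,

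$$\operatorname{Prob}\Big\{N\Delta_N\ge c\sum_r\Gamma_r\ \Big|\ S_1,\dots,S_N\Big\}\ge c\quad\text{on }\mathcal E.\tag{5.4}$$

*Comparison with $R_N$.* We show that $R_N\lesssim\sum_r\Gamma_r$. Since $w_j$ is nonincreasing, the terms $w_jZ_{(j)}^{1/\theta}$ of level $r$ sum to at most $CM_r^{1-1/\theta}b_r^{1/\theta}$.

For $j=m'+i$ we have $j\ge i$ and $m/j\le M_r/i$. Therefore

$$\sum_{m'<j\le m}\lambda_j\min\{1,\sqrt{Z_{(j)}/j}\}\lesssim\lambda_m\sum_{i\le M_r}\log\frac{eM_r}i\,\min\{1,\sqrt{b_r/i}\}\lesssim\lambda_m\min\{M_r,\sqrt{M_rb_r}\}.$$

If $\lambda_m\le4A_r$, this is at most $C\Gamma_r$.

At any other level, $b_r\le\mu\log A_r\le\mu\lambda_j$ for all its ranks $j$. By (3.1), the corresponding terms of all these levels together contribute at most

$$C\sum_{j\le N}\lambda_j\min\{1,\sqrt{\mu\lambda_j/j}\}\lesssim\min\{N,\sqrt{N\mu}\}\lesssim\sum_r\Gamma_r.$$

The last step uses $b_r\ge c\mu$ at occupied levels, $\sum_rM_r=N$, and subadditivity of $M\mapsto\min\{M,\sqrt{M\mu}\}$.

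*Conclusion.* Both $\mathcal E$ and $\{R_N\ge t\}$ are decreasing events in the independent variables $S_j$. By Harris's inequality [3], such events are nonnegatively correlated, so

$$\operatorname{Prob}(\mathcal E\cap\{R_N\ge t\})\ge\tfrac12\operatorname{Prob}\{R_N\ge t\}.$$

Together with (5.4), this proves (5.2).

For a distribution on $[1,\infty)$, apply the construction to $K_0\kappa$ and divide $h$ by $K_0$. The result follows because $R_N$ is monotone in the moduli. ∎

The integrand in Theorem 5.2 does not depend on $N$, so it also gives asymptotic converses.

**Corollary 5.3.** *If a distribution on $[1,\infty)$ violates $(K_\theta)$, there is an integrand on $[0,1]^n$ satisfying* (C2), *with a modulus of that distribution, and $(E_\theta)$, for which*

$$\limsup_{N\to\infty}N^{-1}\log\operatorname{Prob}\{\Delta_N\ge\varepsilon\}=0\qquad\text{for every }\varepsilon>0.$$

*Proof.* Since $R_N\ge Z_1^{1/\theta}$, (5.2) gives $\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\ge c\operatorname{Prob}\{Z^{1/\theta}\ge\varepsilon N/c\}$. Exponential decay of the left-hand side would imply $(K_\theta)$. ∎

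**Corollary 5.4.** *Let $\theta=2$, let $Z^*$ be the nonincreasing rearrangement of $Z$ on $(0,1)$, and put*

$$\mathcal J:=\int_0^1\sqrt{Z^*(s)\,s^{-1}\log(e/s)}\ ds.$$

*If* (C2) *and $(E_2)$ hold on a compact set and $\mathcal J<\infty$, then $\sqrt N\Delta_N$ is bounded in probability. For every distribution of $\kappa$ on $[1,\infty)$ with $\mathcal J=\infty$, this conclusion fails for some integrand on $[0,1]^n$ satisfying the same two conditions.*

*Proof.* Represent $Z_{(j)}$ as $Z^*(S_{(j)})$, with uniform order statistics $S_{(j)}$. For $0<a<1/e$, we have $S_{(j)}\ge aj/N$ for all $j$, except with probability at most $\sum_{j\ge1}(ea)^j$. In that case,

$$R_N\le2\sum_j\sqrt{Z^*(aj/N)\log(eN/j)/j}\le2\mathcal J\sqrt{N/a}.$$

Theorem 4.1 gives the first assertion.

Conversely, fix $\delta\in(0,1/8)$. On $\mathcal E$, the ranks $\delta N\le j<N/8$ give

$$\frac{R_N}{\sqrt N}\ge\int_\delta^{1/8}\sqrt{Z^*(8s)\,s^{-1}\log(e/s)}\ ds-o(1)$$

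as $N\to\infty$. If $\mathcal J=\infty$, the integral is unbounded as $\delta\downarrow0$. Thus, for every $t$, $\operatorname{Prob}\{R_N\ge t\sqrt N\}\ge1/2$ for all large $N$. Now apply (5.2). ∎

In particular, $\mathbb E(\log^+\kappa)^{1+\delta}<\infty$ for some $\delta>0$ is sufficient, since then $Z^*(s)=O(s^{-1/(1+\delta)})$.

### 5.1 Optimality of the sample size

A standard testing argument shows that (1.4) cannot be improved by replacing SAA with another method.

**Proposition 5.5.** *Let $\mathcal X=[0,1]^n$ with the maximum norm, $\sigma=1$, $L\ge1$, $p>0$, $0<\varepsilon\le1/200$ and $0<\alpha\le1/4$. Suppose that a method using $N$ i.i.d. samples returns an $\varepsilon$-minimizer of* (1.1) *with probability at least $1-\alpha$ whenever* (C2), *$(E_2)$ and $\mathbb E\kappa^p\le L^p$ hold. Then*

$$N\ge c\,\varepsilon^{-2}\big(B+\log(1/\alpha)\big).$$

*Proof.* Put $K=Le^{1/p}$ and $k=\lfloor\log(9K)/(\gamma\log3)\rfloor\ge2$. The number $m=2^{nk}$ of cubes of stage $k$ satisfies $\log(m-1)\ge cB$. Consider

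$$h(x,\xi)=\frac\chi{18}\sum_Qs_Q\varphi_Q(x),$$

where $\chi$ is Bernoulli with mean $1/e$, the $s_Q$ are signs, and all these variables are independent. By (5.1), we may take $\kappa=K\chi$, so $\mathbb E\kappa^p=L^p$. Condition $(E_2)$ holds because $|Y|\le1/9$.

Under the distribution $P_Q$, let $s_Q$ have mean $-\delta$, where $\delta=100\varepsilon\le1/2$, and let the other signs have mean zero. Then $f=-\delta\varphi_Q/(18e)$, so every $\varepsilon$-minimizer lies in $\{\varphi_Q>0\}$.

Fix a cube $Q'$. For some $Q\ne Q'$, the output lies in $\{\varphi_Q>0\}$ with probability at most $\alpha/(m-1)$ under $P_{Q'}$. Under $P_Q$, this probability is at least $3/4$. The Kullback–Leibler divergence of $P_Q$ from $P_{Q'}$ is at most $3\delta^2$. The data processing inequality therefore gives

$$3N\delta^2\ge\frac34\log\frac{m-1}\alpha-\log2\ge\frac14\log\frac{m-1}\alpha.\qquad∎$$

These lower bounds concern the worst case over the stated classes. A particular SMPEC, such as one with bounded costs or an algebraic description, may converge faster than its modulus alone predicts.
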